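# Black-Box Generalization Beyond Stability: The Price of Blockwise Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zeroth-order Stochastic Search (ZoSS) can perturb all $d$ parameters at once, or one of $b$ blocks at a time. These variants estimate the gradient with the same mean and, within a factor of three, the same variance. We ask whether they generalize equally well, and show that they do not. On smooth convex losses, dense Gaussian search has the worst-case generalization error of SGD at the same constant learning rate, throughout its stable range and with no dependence on $d$. A corresponding upper bound holds for nonconvex losses. Blockwise search can overfit more by a factor $\sqrt{\min\{b,n\}}$, where $n$ is the sample size, and this factor is sharp up to a logarithm. Uniform stability cannot detect the difference, because its worst-case order is the same for every $b$. Our upper bounds instead control the Wasserstein length of the path traced by the *laws* of the iterates.

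**Keywords:** Generalization Error, Zeroth-Order Optimization, Search Directions, Wasserstein Distance

## 1 Introduction

A zeroth-order learner must choose the distribution of its search directions. Dense Gaussian directions are the classical option [4], while subspace and block perturbations are used for large models [8]. Nikolakakis et al. [1] initiated the generalization analysis of ZoSS. Their proof controls the directions through moment bounds, and they remark that other distributions obey similar estimates. This suggests a question: *do search distributions with the same mean and variance overfit by the same amount?*

Existing bounds do not answer it. With $K$ directions per step, the analysis in [1] recovers the SGD guarantees of Hardt et al. [2] after dividing the learning rate by $\Gamma=1+\sqrt{(3d-1)/K}$. Liu et al. [5] compare stability upper bounds for several estimators, and Park et al. [8] give such a bound for subspace perturbations. For smooth convex losses, the best bound we know is due to Zeng and Lei [6] (see also [7, Table 2]). After $T$ steps of size $\alpha$, it has order

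$$\frac{\alpha T}{n}+\Big(1+\sqrt{d/K}\Big)\,\alpha\sqrt{T/n}.\tag{1}$$

We prove that the second term can be deleted for dense Gaussian directions. It cannot be deleted for coordinate directions, nor from the uniform stability of either method.

Our proofs borrow several tools. Mean-square stability recursions appear in [3, 6], and Zhu et al. [9] study stability by perturbing Markov kernels. We also use the forward–backward martingale decomposition of Lyons and Zheng [10], the entropy bound on selection bias [11] and its chained form [12], and a fingerprinting argument with a conjugate prior [13].

**Notation.** We write $|\cdot|$ for the Euclidean norm and $\|X\|_2=(\mathbb E|X|^2)^{1/2}$. The letters $c,C$ denote positive absolute constants. The variance factor of the gradient estimator is $\kappa=(d+2b-1)/K$, and

$$A=\alpha T,\qquad B=\alpha\sqrt{\kappa T},\qquad \Xi=\begin{cases}1,&b=1,\\ \sqrt{b\log(2KT)},&b\ge2.\end{cases}$$

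| Algorithm | Worst-case generalization error |
|---|---|
| SGD [2] | $O(A/n)$ |
| ZoSS [1] | $O\big(\frac{\Gamma\alpha}{n}\sum_{t<T}(1+(\Gamma-1)\beta\alpha)^t\big)$ |
| Zeroth-order SGD [6] | $O(A/n+B/\sqrt n)$ |
| Dense ZoSS (**this work**) | $\Theta(A/n)$ |
| $1<b<n$ blocks (**this work**) | $\Omega((A+\sqrt b\,B)/n)$ and $O(\Xi A/n)$ |
| $b\ge n$ blocks (**this work**) | $\Theta(A/n+B/\sqrt n)$ |

*Table 1: Convex, 1-Lipschitz, $\beta$-smooth losses, with $K=1$. Our bounds assume $\alpha\le 2/(\beta(1+\kappa))$. The blockwise lower bounds also assume $\beta A\ge1$ and $d\ge n^2$.*

### 1.1 Contributions

- Dense ZoSS obeys the SGD bounds with $\alpha$ replaced by $\alpha(1+\kappa\beta\alpha)$, up to an absolute constant (Theorem 5). In [1] the replacement is $\Gamma\alpha$.
- Blockwise search overfits more on an explicit convex loss (Theorem 7). With two evaluations per step and $T=2d$, the worst-case error rises from order $1/n$ to order $1/\sqrt n$ as $b$ grows (Corollary 9).
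- The bound (1) is the exact order of worst-case uniform stability for every $b$ (Theorem 8).
- The laws of the dense iterates travel a Wasserstein distance $O(A+B)$, although the iterates can travel a distance of order $\sqrt\kappa A$ (Lemma 4). This requires neither smoothness nor convexity.

## 2 Problem Statement

Let $S=(z_1,\dots,z_n)$ be i.i.d. from $\mathcal D$. Each loss $f(\cdot,z):\mathbb R^d\to\mathbb R$ is $L$-Lipschitz and $\beta$-smooth, and $f(0,\cdot)$ is integrable. Put $R(w)=\mathbb Ef(w,Z)$ and $R_S(w)=\frac1n\sum_if(w,z_i)$. For an algorithm with output $W_T$, define

$$\epsilon_{\rm gen}=\mathbb E[R(W_T)-R_S(W_T)],\qquad \epsilon_{\rm stab}=\sup_{S,S',z}\mathbb E[f(W_T,z)-f(W_T',z)].$$

Here $W'_T$ is the output on a dataset $S'$ that differs from $S$ in one entry. It is known that $|\epsilon_{\rm gen}|\le\epsilon_{\rm stab}$ [2, Theorem 2.2]. We seek the worst-case size of each quantity as a function of the search distribution.

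## 3 Blockwise Zeroth-Order Stochastic Search

Split the coordinates into $b$ equal blocks, with orthogonal projections $\Pi_1,\dots,\Pi_b$. A search direction is $U=\sqrt b\,\Pi_JG$, where $J$ is a uniform block and $G\sim\mathcal N(0,I)$ is independent of $J$. From a deterministic $W_0$, the algorithm iterates

$$W_t=W_{t-1}-\frac\alpha K\sum_{k=1}^K\frac{f(W_{t-1}+\mu U_k^t,z_{i_t})-f(W_{t-1},z_{i_t})}{\mu}\,U_k^t .$$

The directions and the uniform indices $i_t$ are all independent. The case $b=1$ is the algorithm of [1], and $b=d$ is random coordinate search.

At $\mu=0$ the update becomes $w\mapsto w-\alpha M_t\nabla f(w,z_{i_t})$, where $M_t=\frac1K\sum_kU_k^t(U_k^t)^\top$. Since $\mathbb EUU^\top=I$ and $\mathbb E|U|^2UU^\top=(d+2b)I$,

$$\mathbb EM_t=I,\qquad\mathbb E|(M_t-I)y|^2=\kappa|y|^2.\tag{2}$$

In particular, every $b$ satisfies the variance bound $\kappa\le(3d-1)/K$ used in [1]. If each $y_t$ is determined before $M_t$ is drawn, orthogonality of martingale increments gives

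$$\Big\|\alpha\sum_{t\le T}M_ty_t\Big\|_2\le(A+B)\max_t\|y_t\|_2.\tag{3}$$

### 3.1 Growth Recursion

The *convex regime* means that all losses are convex and $\alpha\le2/(\beta(1+\kappa))$. Above this threshold, the iterates diverge in mean square on $\beta|w|^2/2$. Let $\tilde\alpha=\alpha(1+\kappa\beta\alpha)$. Set $\lambda=1$ in the convex regime and $\lambda=1+\beta\tilde\alpha$ otherwise, and let $\Lambda=\sum_{t=1}^T\lambda^{T-t}$.

**Lemma 1 (Mean-Square Growth).** *The update $\Phi(w)=w-\alpha M_t\nabla f(w,z)$ satisfies $\|\Phi(w)-\Phi(w')\|_2\le\lambda|w-w'|$. Runs with radii $\mu$ and $0$ and shared randomness satisfy $\|W_T^\mu-W_T^0\|_2\le2\mu\beta d^{3/2}\alpha\Lambda$.*

**Proof of Lemma 1.** Let $\Delta=w-w'$ and $y=\nabla f(w,z)-\nabla f(w',z)$. By (2),

$$\mathbb E|\Delta-\alpha M_ty|^2=|\Delta|^2-2\alpha\langle\Delta,y\rangle+\alpha^2(1+\kappa)|y|^2.\tag{4}$$

The first claim follows from $|y|\le\beta|\Delta|$, or from $|y|^2\le\beta\langle\Delta,y\rangle$ in the convex regime. Each finite-difference term is within $\mu\beta|U|^3/2$ of its limit, and $\mathbb E|U|^6=d(d+2b)(d+4b)\le15d^3$. Propagating these errors with the first claim proves the second. ∎

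Throughout, we assume $\mu\le c_*L/(n\beta d^{3/2})$ for a small absolute constant $c_*$. Passing to $\mu=0$ then changes $\epsilon_{\rm gen}$ and $\epsilon_{\rm stab}$ by at most $4c_*L^2\alpha\Lambda/n$. All our upper and lower bounds absorb this error, so **the remaining lemmas and proofs take $\mu=0$**.

### 3.2 Generalization Error Decomposition

Fix $S$ and let $\phi_i=R-f(\cdot,z_i)$. Consider a run that starts from $w$ after step $t$ and skips every later step whose index is $i$. Let $u_t^i(w)$ be the expected value of $\phi_i$ at its final iterate. By Lemma 1, $u_t^i$ is $2L\lambda^{T-t}$-Lipschitz.

**Lemma 2 (Exact Decomposition).**

$$\epsilon_{\rm gen}=\frac1n\sum_{t=1}^T\mathbb E\big[u_t^{i_t}(W_t)-u_t^{i_t}(W_{t-1})\big].\tag{5}$$

**Proof of Lemma 2.** The true step and the skipping step differ only when $i_t=i$. Therefore

$$\mathbb E\big[u_t^i(W_t)-u_{t-1}^i(W_{t-1})\big]=\mathbb E\big[\mathbf 1_{\{i_t=i\}}\big(u_t^i(W_t)-u_t^i(W_{t-1})\big)\big].$$

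We have $u_T^i=\phi_i$. Also $\mathbb Eu_0^i(W_0)=0$, because the skipping run is independent of $z_i$. Sum over $t$ and average over $i$. ∎

## 4 Main Results

Given the data and the indices, the test functions in (5) are deterministic. It therefore suffices to bound the distance between consecutive *laws* of the iterates.

### 4.1 Path Length Analysis

We first need two facts about pure noise, proved in Appendix A.1.

**Lemma 3 (Brownian Increments).** *Let $u_1,u_2,\dots$ be deterministic 1-Lipschitz functions on $\mathbb R^d$.*

*(a) Suppose the law of a continuous process $(X_r)_{0\le r\le v}$ has relative entropy at most $\mathcal I$ with respect to standard Wiener measure. Then*

$$\mathbb E\sup_{0=\tau_0\le\dots\le\tau_T\le v}\ \sum_{t=1}^T\big[u_t(X_{\tau_t})-u_t(X_{\tau_{t-1}})\big]\le C\sqrt{v(d+T+\mathcal I)}.$$

*(b) Fix $x\in\mathbb R^q$ and blocks $J_1,\dots,J_q$. Let $Y_l=\sum_{j\le l}x_j\Pi_{J_j}G_j$, with independent standard Gaussians $G_j$, and let $F(x)=\sum_{l\le q}[u_l(Y_l)-u_l(Y_{l-1})]$. Then for $\theta\ge0$,*

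$$\log\mathbb Ee^{\theta F(x)}\le\theta|x|\sqrt d+\tfrac94\theta^2|x|^2.$$

**Lemma 4 (Length of the Path of Laws).** *Let $g_t:\mathbb R^d\to\mathbb R^d$ be deterministic and measurable, with $|g_t|\le L$. Let $W_t=W_{t-1}-\alpha M_tg_t(W_{t-1})$, with $W_0$ deterministic. For all deterministic 1-Lipschitz functions $u_t$,*

$$\Big|\sum_{t=1}^T\mathbb E[u_t(W_t)-u_t(W_{t-1})]\Big|\le C\,\Xi\,L(A+B).$$

By Kantorovich duality, the same quantity bounds the sum of the 1-Wasserstein distances between consecutive laws. We prove the dense case here by placing the iterates near a path of small relative entropy. Appendix A.2 treats $b\ge2$. In both cases we may take $W_0=0$ and prove only the upper bound on the sum.

**Proof of Lemma 4 for $b=1$.** Let $e_t$ be the direction of $g_t(W_{t-1})$, or a fixed unit vector if it vanishes. Put $Q_t=I-e_te_t^\top$. Splitting each $U_k^t$ along $e_t$ and $e_t^\perp$ shows that the chain has the same law as

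$$W_t=W_{t-1}+\sigma_t\big(Q_tV_t-\sqrt{\chi_t}\,e_t\big),\qquad\sigma_t=\frac\alpha K|g_t(W_{t-1})|\sqrt{\chi_t},$$

where all $\chi_t\sim\chi_K^2$ and $V_t\sim\mathcal N(0,I)$ are independent. Condition on $(\chi_t)$ and set

$$\Sigma=\sum_t\chi_t,\qquad v=\frac{\alpha^2L^2\Sigma}{K^2}\ge\sum_t\sigma_t^2,\qquad\rho=\sqrt{v/T}.$$

*Step 1: filling in the missing direction.* The noise $Q_tV_t$ is degenerate, so we add a bounded correction. Let $\rho_t=\min\{\sigma_t,\rho\}$, let $E_0=0$, and define

$$E_t=E_{t-1}-p_t+\rho_t\zeta_te_t.$$

Here $p_t$ is the projection of $E_{t-1}$ onto the centered ball of radius $\rho_t$, and the $\zeta_t$ are independent and uniform on $[-1,1]$. Since $|E_t|\le(|E_{t-1}|-\rho_t)_++\rho_t$, we have $|E_t|\le\rho$ for all $t$.

Write the increment of $W_t+E_t$ as $\sigma_t\eta_t$, taking $\eta_t=V_t$ if $\sigma_t=0$. If $\sigma_t>0$, then given the past, $\eta_t$ has two independent components:

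- On $e_t^\perp$, it is a standard Gaussian shifted by a vector of norm at most $1$.
- Along $e_t$, it is uniform on an interval of half-length $\rho_t/\sigma_t\le1$, whose center has modulus at most $\sqrt{\chi_t}+1$.

Its conditional relative entropy with respect to $\mathcal N(0,I)$ is thus at most

$$\frac12+\log\frac{\sqrt{2\pi}\,\sigma_t}{2\rho_t}+\frac{(\sqrt{\chi_t}+2)^2}{2}\le\chi_t+5+\frac{\sigma_t^2}{\rho^2}.$$

These bounds sum to at most $\Sigma+6T$.

*Step 2: building a path.* The state $(W_{t-1},E_{t-1})$ and $\eta_t$ determine $(W_t,E_t)$. Hence $\sigma_t$ is a measurable function of $\eta_1,\dots,\eta_{t-1}$. For $r\in[0,1]$, let $\omega_t(r)$ be $r\eta_t$ plus an independent standard Brownian bridge. With $\tau_t=\sum_{j\le t}\sigma_j^2$ and $X_0=0$, define

$$X_{\tau_{t-1}+r\sigma_t^2}=X_{\tau_{t-1}}+\sigma_t\omega_t(r).$$

After $\tau_T$, continue with an independent Brownian motion. Then $X_{\tau_t}=W_t+E_t$.

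If the $\eta_t$ were independent standard Gaussians, this construction would concatenate fresh Brownian pieces whose durations are determined by earlier pieces. The result would be a Brownian motion. By the chain rule and data processing, the actual law of $X$ has relative entropy at most $\Sigma+6T$ with respect to Wiener measure.

*Step 3: conclusion.* Lemma 3(a) bounds the sum, conditionally on $(\chi_t)$, by

$$2T\rho+C\sqrt{v(d+7T+\Sigma)}.$$

Now $T\rho=\sqrt{vT}$, $\mathbb E\Sigma=KT$ and $\mathbb Ev=\alpha^2L^2T/K$. By Cauchy–Schwarz, the expectation is at most $CL\alpha\sqrt{T(d/K+T)}\le CL(A+B)$. ∎

### 4.2 Generalization Error Bounds

**Theorem 5 (Convex and Nonconvex Losses | Upper Bound).** *For all $d,b,K,T$ and $\alpha>0$,*

$$|\epsilon_{\rm gen}|\le C\,\Xi\,\frac{L^2}{\beta n}\big((1+\beta\tilde\alpha)^T-1\big).$$

*In the convex regime,*

$$|\epsilon_{\rm gen}|\le C\,\Xi\,\frac{L^2\alpha T}{n}.$$

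For dense directions $\Xi=1$, and the convex bound is optimal. Indeed, for $f(w,z)=-Lzw^{(1)}$ with $z$ a uniform sign, (2) gives

$$\epsilon_{\rm gen}=L^2A/n.\tag{6}$$

For nonconvex losses with $\alpha=1/(\beta T)$ and $T\ge\kappa$, dense ZoSS has error $O(L^2/(\beta n))$. At this learning rate the bound of [1] is exponential in $\sqrt{d/K}$.

**Proof of Theorem 5.** Since $\tilde\alpha\le3\alpha$ in the convex regime, both claims follow from $n|\epsilon_{\rm gen}|\le C\Xi L^2\tilde\alpha\Lambda$. In (5), condition on $S$ and all indices. Let $\ell_0=\lceil1/(\beta\tilde\alpha)\rceil$.

*Case $T\ge\ell_0$.* Split time into windows of lengths $\ell\in[\ell_0,2\ell_0-1]$. Within a window, $\lambda^{T-t}$ varies by a factor of at most $e^2$. Moreover,

$$\alpha\sqrt{\kappa\ell}\le\tfrac12\big(\beta^{-1}+\beta\kappa\alpha^2\ell\big)\le\tilde\alpha\ell.$$

Apply Lemma 4 conditionally on the state at the start of the window. The window contributes at most $C\Xi L^2\tilde\alpha\sum_{t\in\text{window}}\lambda^{T-t}$ in absolute value. Summing over windows proves the claim.

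*Case $T<\ell_0$.* Now $\beta\tilde\alpha T<1$ and $\lambda^T\le e$. Let $Y,Y'$ be the final iterates of skipping runs from $w,w'$ with shared randomness. Lemma 1 and (3) give

$$\|Y-w\|_2,\ \|Y'-w'\|_2\le L(A+B),$$

$$\|(Y-Y')-(w-w')\|_2\le e\beta(A+B)|w-w'|.$$

Let $Y_r$ and $w_r$, $r\in[0,1]$, interpolate the two pairs linearly. Then $\phi_i(Y)-\phi_i(Y')-\phi_i(w)+\phi_i(w')$ equals

$$\int_0^1\langle\nabla\phi_i(Y_r)-\nabla\phi_i(w_r),w-w'\rangle+\langle\nabla\phi_i(Y_r),(Y-Y')-(w-w')\rangle\,dr.$$

Since $\phi_i$ is $2L$-Lipschitz and $2\beta$-smooth, it follows that $u_t^i-\phi_i$ is $8\beta L(A+B)$-Lipschitz. By Lemma 4, these differences contribute at most

$$C\Xi L^2\beta(A+B)^2\le2C\Xi L^2(A+\beta B^2)=2C\Xi L^2\tilde\alpha T.$$

For the remaining part, Taylor's inequality and (2) give

$$|\mathbb E[\phi_i(W_t)-\phi_i(W_{t-1})]|\le2\alpha L^2+\beta\alpha^2(1+\kappa)L^2\le3L^2\tilde\alpha.$$

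Summing over $t$ and using $T\le\Lambda$ completes the proof. ∎

## 5 Overfitting of Blockwise ZoSS

In this section the losses are convex, $W_0=0$, and

$$K=1,\qquad\frac1{\beta T}\le\alpha\le\frac2{\beta(1+\kappa)}.\tag{7}$$

These conditions imply $T\ge d/2$ and $B\le\sqrt2A$. We construct 2-Lipschitz losses. The rescaling $f\mapsto(L/2)^2f(2\,\cdot/L)$ gives general $L$, preserves smoothness, and multiplies the errors by $(L/2)^2$.

The construction converts the noise in a group of blocks into drift. Fix an integer $N\le\min\{b,d/12\}$ and take $N$ disjoint groups of $\lfloor b/N\rfloor$ blocks each. Let $w_k$ be the component of $w$ in group $k$. Let $a_k$ be the unit vector with equal positive coordinates on that group, and put $a_0=0$. Define the product of circular cones

$$\mathcal C=\big\{w:\ |w_k-\langle a_k,w\rangle a_k|\le\langle a_k,w\rangle\ \text{ for }k=1,\dots,N\big\}.$$

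For $\delta\in(0,1/6]$ and $\gamma=\delta/A\le\beta/6$, let

$$h(w)=\min_y\Big\{\operatorname{dist}(y,\mathcal C)+\frac\gamma2|w-y|^2\Big\},\qquad f(w,z)=h(w)-\langle a_z,w\rangle,\tag{8}$$

where $z\in\{0,\dots,N\}$. The Moreau envelope $h$ is convex, 1-Lipschitz and $\gamma$-smooth.

**Lemma 6 (Noise Becomes Drift).** *There are an absolute constant $c_0\in(0,1]$ and a nondecreasing function $m$ on $[0,1]$ with*

$$m(x)\le B\sqrt x\ \text{ for all }x,\qquad m(x)\ge c_0B\sqrt x\ \text{ for }x\ge N/d,$$

*such that the following holds. Let a dataset contain the examples $1,\dots,N$ with frequencies $x=(x_1,\dots,x_N)$, and put $\bar x=\sum_kx_k$. Then*

$$\mathbb E[\langle a_k,W_T\rangle\mid S]=Ax_k+\delta\,m(x_k)+\delta\,r_k,\qquad|r|\le2A|x|+8B\sqrt{\bar x}\,\big(\sqrt{N/d}+\delta\big).$$

The proof is in Appendix A.3. The term $Ax_k$ is the usual response of SGD to example $k$. The additional response, of order $B\sqrt{x_k}$, dominates for rare examples.

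**Theorem 7 (Convex Loss | Lower Bound).** *Assume (7), and let $N=\min\{b,n,\lfloor\sqrt d\rfloor\}$. There are a convex, $L$-Lipschitz, $\beta$-smooth loss and a distribution for which*

$$\epsilon_{\rm gen}\ge\frac{cL^2}{n}\big(A+\sqrt N\,B\big).$$

On the same instance and with the same learning rate, dense search has error $O(L^2A/n)$ by Theorem 5.

**Proof of Theorem 7.** Let $C_1$ be a large absolute constant. If $\sqrt NB\le C_1A$, use (6). Otherwise $N\ge C_1^2/2$, so $N\le d/N\le d/12$ and we may use (8).

Draw $p$ uniformly from the probability simplex on $\{1,\dots,N\}$, and draw $S$ from $p$. Then $R(w)-R_S(w)=\sum_k(x_k-p_k)\langle a_k,w\rangle$ and $\mathbb E[p_k\mid S]=(nx_k+1)/(n+N)$. With $\psi_k=x_k-1/N$, Lemma 6 gives

$$\mathbb E_p\,\epsilon_{\rm gen}=\frac N{n+N}\,\mathbb E\Big[A|\psi|^2+\delta\sum_k\psi_km(x_k)+\delta\langle\psi,r\rangle\Big].\tag{9}$$

For the last term, we have $|\psi|\le|x|$ and $\mathbb E|x|^2\le\frac2{N+1}+\frac1n\le\frac3N$. Using $A<\sqrt NB/C_1$ and $\sqrt{N/d}\le N^{-1/2}\le\sqrt2/C_1$, we get

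$$\mathbb E|\langle\psi,r\rangle|\le C(C_1^{-1}+\delta)B/\sqrt N.$$

For the middle term, write $\mathbb E\psi_km(x_k)=\mathbb E\psi_k(m(x_k)-m(1/N))$. The integrand is nonnegative because $m$ is nondecreasing. It is at least $BN^{-3/2}$ when $x_k\ge C_0/N$, where $C_0=4/c_0^2$. For $N\ge4C_0$,

$$\mathbb P(p_k\ge2C_0/N)=(1-2C_0/N)^{N-1}\ge e^{-4C_0}.$$

On this event $np_k\ge8$, so Chebyshev's inequality gives $x_k\ge p_k/2$ with conditional probability at least $1/2$. Hence

$$\mathbb E\sum_k\psi_km(x_k)\ge\tfrac12e^{-4C_0}B/\sqrt N.$$

Choose the absolute constants $\delta$ small and $C_1$ large. Then (9) is at least $c\sqrt NB/n$, and some $p$ attains this value. ∎

The next result shows that uniform stability cannot yield the dense bound of Theorem 5. Its upper bound has the known order (1), and we include the short argument for our setting.

**Theorem 8 (Convex Loss | Uniform Stability).** *Assume (7) and $d\ge n$. For every $b$, the supremum of $\epsilon_{\rm stab}$ over convex, $L$-Lipschitz, $\beta$-smooth losses is $\Theta\big(L^2(A/n+B/\sqrt n)\big)$.*

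**Proof of Theorem 8.** Run the algorithm on $S$ and $S'$ with shared randomness, and let $\Delta_t=\|W_t-W'_t\|_2$. Use Lemma 1 when the sampled examples agree, and (4) with $|y|\le2L$ otherwise. This gives

$$\Delta_t^2\le\Delta_{t-1}^2+\frac{4\alpha L}n\Delta_{t-1}+\frac{4(1+\kappa)\alpha^2L^2}n.$$

Summing and solving the quadratic inequality for $\max_t\Delta_t$ yields $\Delta_T\le4LA/n+3LB/\sqrt n$. The upper bound follows.

For the lower bound, (6) suffices if $\sqrt nB\le C_1A$. Otherwise $d\ge n\ge C_1^2/2$. Use (8) with $N=1$, and add a test example with loss $\langle a_1,w\rangle$. On $S'=(0,\dots,0)$ the iterates stay at zero. On $S=(1,0,\dots,0)$, Lemma 6 gives

$$\mathbb E\langle a_1,W_T\rangle\ge\delta\,(c_0-C/C_1-8\delta)\,B/\sqrt n.$$

Choose $\delta$ small and $C_1$ large. ∎

Combining Theorems 5, 7 and 8 answers the question of the introduction.

**Corollary 9 (The Price of Blocks).** *Let $K=1$, $d\ge n^2$, $T=2d$ and $\alpha=1/(\beta T)$. Over convex, $L$-Lipschitz, $\beta$-smooth losses, the worst-case uniform stability is $\Theta(L^2/(\beta\sqrt n))$ for every $b$. The worst-case generalization error satisfies*

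$$c\,\frac{L^2}{\beta n}\sqrt{\min\{b,n\}}\ \le\ \sup_{f,\mathcal D}\epsilon_{\rm gen}\ \le\ C\,\frac{L^2}{\beta n}\min\{\Xi,\sqrt n\}.$$

*In particular, it is $\Theta(L^2/(\beta n))$ for dense search and $\Theta(L^2/(\beta\sqrt n))$ for coordinate search.*

The lower bounds also hold for nonnegative losses, as considered in [1]. Replace each linear term $-y$ by $\beta^{-1}\log(1+e^{\beta(s-y)})$ and let $s\to\infty$. The additive constant $s$ cancels in both errors, and dominated convergence applies.

## 6 Discussion: Scope and Future Work

The mechanism behind the separation is simple. Dense search noise is nearly isotropic, so the data affect it essentially through one amplitude. Blockwise noise has one amplitude per block, and a convex loss can use these amplitudes to record which examples were sampled.

Our results concern the gap between training and test loss. They do not improve worst-case excess risk rates, since $B/\sqrt n\le\alpha\kappa+A/n$ and standard optimization bounds already contain a term of order $\alpha\kappa L^2$. The separation also disappears once $T\ge n\kappa$, when $A/n$ dominates $B/\sqrt n$.

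For $1<b<n$, our bounds match up to a logarithm when $T$ is of order $d$. Whether $(A+\sqrt bB)/n$ is the correct order at longer horizons remains open. We have also not treated mini-batches or Rademacher directions.

## 7 Conclusion

The mean and variance of a zeroth-order gradient estimator do not determine its generalization error, and neither does uniform stability. Dense Gaussian search matches SGD at the same learning rate throughout the convex regime. Restricting each direction to one of $b$ blocks can multiply the error by $\sqrt{\min\{b,n\}}$.

## A Proofs

### A.1 Proof of Lemma 3

By mollification, assume that each $u_t$ is smooth with bounded second derivatives. Let $X$ first be a Brownian motion on $[0,v]$. Given $X_v$, the reversed path $\bar X_r=X_{v-r}$ is a Brownian bridge to zero. Thus

$$d\bar X_r=d\hat X_r-\frac{\bar X_r}{v-r}\,dr,$$

where $\hat X$ is a Brownian motion in the reversed filtration. Apply Itô's formula in both time directions and subtract. The Laplacians cancel, leaving the Lyons–Zheng identity

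$$2[u(X_{s'})-u(X_s)]=\int_s^{s'}\nabla u(X_r)\cdot dX_r-\int_{v-s'}^{v-s}\nabla u(\bar X_r)\cdot d\hat X_r+\int_s^{s'}\nabla u(X_r)\cdot\frac{X_r}r\,dr.\tag{10}$$

**Part (a).** Let $F(\tau)$ be the sum in the statement. Define, path by path,

$$Z(\tau)=2F(\tau)-\sum_t\int_{\tau_{t-1}}^{\tau_t}\nabla u_t(X_r)\cdot\frac{X_r}r\,dr,\qquad H=\int_0^v\frac{|X_r|}r\,dr.$$

Then $2F\le Z+H$ and $Z(0)=0$. The function $Z$ is continuous whenever $H<\infty$.

Let $Q$ be Wiener measure and $P$ the law in the statement. Suppose $\mathbb E_Qe^{\theta Y_j}\le e^{\theta^2\sigma^2/2}$ for all $\theta\ge0$ and $j\le M$. The Donsker–Varadhan inequality then gives

$$\mathbb E_P\max_{j\le M}Y_j\le\sigma\sqrt{2(\mathcal I+\log M)}.\tag{11}$$

By Gaussian concentration, (11) applies to $|X_r|/\sqrt r-\sqrt d$ with $\sigma=M=1$. Integrating in $r$ gives $\mathbb E_PH\le2\sqrt v(\sqrt d+\sqrt{2\mathcal I})$.

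Under $Q$, (10) expresses $Z(\tau)-Z(\tau')$ as a difference of two stochastic integrals. Each integrand has norm at most $2$ and vanishes outside a deterministic set of measure at most

$$\varrho=\min\Big\{v,\sum_t|\tau_t-\tau_t'|\Big\}.$$

The exponential martingale bound and Cauchy–Schwarz give $\mathbb E_Qe^{\theta(Z(\tau)-Z(\tau'))}\le e^{8\theta^2\varrho}$.

For $k\ge0$, let $\tau^{(k)}$ round each $\tau_t$ down to a multiple of $v/(4^kT)$, and set $\tau^{(-1)}=0$. The number of possible values of $\tau^{(k)}$ is at most $\binom{4^kT+T}{T}\le e^{2T(k+1)}$. Each value determines $\tau^{(k-1)}$, and this pair has $\varrho\le4^{1-k}v$. Telescoping and (11) yield

$$\mathbb E_P\sup_\tau Z(\tau)\le\sum_{k\ge0}8\cdot2^{-k}\sqrt{2v\,(\mathcal I+2T(k+1))}\le C\sqrt{v(\mathcal I+T)}.$$

Together with the bound on $H$, this proves (a).

**Part (b).** Realize the steps as consecutive increments, of durations $x_l^2$, of independent Brownian motions $X^1,\dots,X^b$ in the blocks. Their total durations satisfy $\sum_jv_j=|x|^2$.

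At each step, apply (10) to the moving block while holding the others fixed. The forward integrals concatenate into a martingale. So do the backward integrals, taken in reverse order with all endpoints $X^j_{v_j}$ revealed initially. Hence

$$2F(x)\le\mathcal M-\hat{\mathcal M}+\sum_jH_j,\qquad H_j=\int_0^{v_j}\frac{|X_r^j|}r\,dr,$$

where both martingales have quadratic variation at most $|x|^2$.

Jensen's inequality for the probability measure $dr/(2\sqrt{v_jr})$, followed by Gaussian concentration, gives

$$\log\mathbb Ee^{\theta H_j}\le2\theta\sqrt{v_jd/b}+2\theta^2v_j.$$

The $H_j$ are independent, and $\sum_j\sqrt{v_jd/b}\le|x|\sqrt d$. Hölder's inequality with three equal exponents proves (b). ∎

### A.2 Proof of Lemma 4 for $b\ge2$

List the $q=KT$ directions in order, and use $u_t$ for all $K$ directions of step $t$. In the notation of Lemma 3(b), the sum to be bounded is $\mathbb EF(\xi)$, where

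$$\xi_{tk}=-\frac{\alpha\sqrt b}K\langle g_t(W_{t-1}),U_k^t\rangle,\qquad\mathbb E\xi_{tk}^2\le\frac vq,\qquad v=\frac{\alpha^2bL^2T}K.$$

Round each coordinate of $\xi$ toward zero to a multiple of $s=\sqrt v/(Tq)$, obtaining $\hat\xi$. The Lipschitz property gives

$$\mathbb E|F(\xi)-F(\hat\xi)|\le2Tqs\sqrt d=2\sqrt{vd}.$$

Each $\hat\xi_{tk}/s$ is an integer with second moment at most $KT^3$. So the Shannon entropy of $\hat\xi$ satisfies $\mathsf H(\hat\xi)\le CKT\log(2KT)$.

For deterministic $x\ne0$, let $\Theta_x=(F(x)/|x|-\sqrt d)_+$, and put $\Theta_0=0$. Lemma 3(b), applied conditionally on the blocks, gives $\mathbb P(\Theta_x>r)\le e^{-r^2/9}$. Hence $\mathbb Ee^{\Theta_x^2/18}\le2$. If $p$ is the probability mass function of $\hat\xi$, Jensen's inequality gives

$$\tfrac1{18}\mathbb E\Theta_{\hat\xi}^2-\mathsf H(\hat\xi)\le\log\mathbb E\sum_xp(x)e^{\Theta_x^2/18}\le\log2.$$

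Since $\mathbb E|\hat\xi|^2\le v$, Cauchy–Schwarz now yields

$$\mathbb EF(\xi)\le3\sqrt{vd}+C\sqrt{vKT\log(2KT)}\le C\,\Xi\,L(A+B).\qquad∎$$

### A.3 Proof of Lemma 6

*The noise in one group.* A direction $U$ falls in group $k$ with probability $\pi=\lfloor b/N\rfloor/b\ge1/(2N)$. On that event $\langle a_k,U\rangle\sim\mathcal N(0,1/\pi)$, and otherwise $\langle a_k,U\rangle=0$. Thus $\mathbb E\langle a_k,U\rangle^4=3/\pi\le6N\le\kappa/2$. The vector

$$Y=\langle a_k,U\rangle U-\langle a_k,U\rangle^2a_k$$

is centered, supported on group $k$, and orthogonal to $a_k$. Gaussian moment bounds give

$$\mathbb E|Y|^2=1+\kappa-3/\pi\in[\kappa/2,\kappa],\qquad\mathbb E|Y|^4\le Cd^2/\pi\le CN\kappa^2.$$

Let $Y_j$ be this vector for the direction and example used at step $j$, and let $Z_t=\alpha\sum_{j\le t}Y_j$. The component $Z_{t,k}$ is a sum of $t$ independent copies of $\alpha Y$, each retained with probability $x_k$. Define

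$$m_t(x_k)=\mathbb E|Z_{t,k}|,\qquad m=\frac1{2T}\sum_{t=0}^{T-1}m_t.$$

Retaining more centered summands can only increase the expected norm, so $m$ is nondecreasing.

With $s^2=\alpha^2\kappa tx_k$, independence gives

$$s^2/2\le\mathbb E|Z_{t,k}|^2\le s^2,\qquad\mathbb E|Z_{t,k}|^4\le3s^4+C\alpha^4tx_kN\kappa^2.$$

The second-moment bound gives $m(x)\le B\sqrt x$. If $t\ge T/2$ and $x_k\ge N/d$, then $tx_k\ge N/4$ and the fourth moment is at most $Cs^4$. Hölder's inequality then gives

$$\mathbb E|Z_{t,k}|\ge\frac{(\mathbb E|Z_{t,k}|^2)^{3/2}}{(\mathbb E|Z_{t,k}|^4)^{1/2}}\ge cs.$$

This proves the lower bound on $m$.

*The iterates follow the noise.* Write $a_{(j)}=a_{z_{i_j}}$. Then

$$W_t-Z_t=\alpha\sum_{j\le t}\langle a_{(j)},U^j\rangle^2a_{(j)}-\alpha\sum_{j\le t}M_j\nabla h(W_{j-1}).$$

The first term has mean of norm at most $A|x|$ and variance at most $6N\alpha^2T\bar x$. For the second, use (3) with $|\nabla h(w)|\le\gamma|w|$, $\gamma(A+B)\le3\delta$ and $\|Z_t\|_2\le B\sqrt{\bar x}$. For $D=\max_t\|W_t-Z_t\|_2$, this gives

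$$D\le A|x|+B\sqrt{6N\bar x/d}+3\delta\big(D+B\sqrt{\bar x}\big).$$

Since $\delta\le1/6$, we obtain $D\le2A|x|+B\sqrt{\bar x}\,(5\sqrt{N/d}+6\delta)$.

*The cones create drift.* Let $q(w)=w-\operatorname{Proj}_{\mathcal C}w$, so that $\nabla h=\gamma q/\max\{1,\gamma|q|\}$. Because $Z_{t,k}\perp a_k$, the component of $q(Z_t)$ in group $k$ is $(Z_{t,k}-|Z_{t,k}|a_k)/2$. By (2),

$$\mathbb E\langle a_k,W_T\rangle=Ax_k-\alpha\sum_{t=0}^{T-1}\mathbb E\langle a_k,\nabla h(W_t)\rangle.$$

Replacing $\nabla h(W_t)$ by $\gamma q(Z_t)$ turns the right side into $Ax_k+\delta m(x_k)$. The error of this replacement is controlled by

$$|\nabla h(W_t)-\gamma q(Z_t)|\le\gamma|W_t-Z_t|+(\gamma|Z_t|-1)_+\le\gamma|W_t-Z_t|+\gamma^2|Z_t|^2.$$

The $a_k$ are orthonormal and $A\gamma=\delta$, so $|r|\le D+\gamma B^2\bar x$. Finally, $\gamma B\le\sqrt2\,\delta$ and $\bar x\le\sqrt{\bar x}$ give the stated bound on $r$. ∎
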